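\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathscr{S}^{1,1}_{\mu,L}}
\newcommand{\Stwo}{\mathscr{S}^{2,1}_{\mu,L}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The sharp exponent of a piecewise conservative method]
{The sharp convergence exponent of a piecewise conservative method for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimization method of Scagliotti and Colli Franzone, in which a frictionless particle is stopped whenever the mean dissipation of its kinetic energy has a local maximum. For a $\mu$-strongly convex $C^2$ function with condition number $\kappa$, they proved linear convergence with an exponent of order $\kappa^{-2}\sqrt\mu$. We show that the same method, under the same hypotheses, is asymptotically accelerated: the exponent is at least $\frac{4\ln 2}{\pi}\sqrt\mu$, and this constant is optimal when $\kappa\ge 9$. We also improve their non-asymptotic exponent by the factor $32\kappa^{3/2}$, and we obtain a bound on the length of the trajectory that does not involve $\kappa$ and is optimal within a factor $2$. We give an explicit accelerated estimate when the Hessian is Lipschitz-continuous, and we prove that no accelerated estimate holds uniformly over the whole class. Finally, a Symplectic Euler version of the method has complexity $O(\sqrt\kappa\ln(1/\varepsilon))$ on quadratic functions, with no knowledge of $\mu$.
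\end{abstract}

\maketitle

\section{Introduction}

First-order methods are a basic tool for solving large problems of the form
\[
\min_{x\in\R^n} f(x),
\]
with $f$ smooth and convex. We write $f\in C^{1,1}_L$ if $\nabla f$ is $L$-Lipschitz, $f\in\Sone$ if in addition $f$ is $\mu$-strongly convex, and $f\in\Stwo$ if moreover $f$ is of class $C^2$. We denote by $x^*$ the minimizer, and we set $f^*=f(x^*)$ and $\kappa=L/\mu$. Gradient descent with constant step reduces the error by a fixed factor in $O(\kappa)$ iterations. The methods of Polyak \cite{P64} (for quadratic functions) and of Nesterov \cite{N18} need only $O(\sqrt\kappa)$ iterations. For a particle of unit mass moving in the potential $f$, this acceleration corresponds to a decay $e^{-c\sqrt\mu\,t}$. Tuning these methods requires $\mu$, which is seldom known, and adaptive restarts were proposed in \cite{OC} and \cite{SBC} as a remedy.

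Once restarts are allowed, friction can be dropped altogether. One follows the conservative equation
\begin{equation}\label{eq:ode}
\ddot x+\nabla f(x)=0,\qquad x(0)=x_0,\qquad \dot x(0)=0,
\end{equation}
stops the particle at a suitable instant, and repeats. Teel, Poveda and Le \cite{TPL} studied resets at the maxima of the kinetic energy $E_K=\frac12|\dot x|^2$. Scagliotti and Colli Franzone \cite{SC} proposed to stop at the first local maximum of the \emph{mean dissipation} $E_K(t)/t$, a rule that contains no parameter. Let $\tilde x$ be the resulting curve and let $\Delta_0=f(x_0)-f^*$. Their main result \cite[Theorem~3.7]{SC} states that, for $f\in\Stwo$,
\begin{equation}\label{eq:old}
f(\tilde x(t))-f^*\le\Big(1+\frac\mu L\Big)^{-\lfloor t/\mathcal T_R\rfloor}\Delta_0,
\qquad
\int_0^\infty|\dot{\tilde x}|\,dt\le128\,\kappa^2\sqrt{\frac{2\Delta_0}{\mu}},
\end{equation}
where $\mathcal T_R=32\kappa/\sqrt\mu$. The exponent in \eqref{eq:old} is at most $\sqrt\mu/(32\kappa^2)$. In the experiments of \cite{SC}, however, discrete versions of the method compete with restarted Nesterov schemes.

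Acceleration has since been proved for other methods based on \eqref{eq:ode}. J.-K. Wang \cite{W} treated quadratic functions with restart times built from Chebyshev nodes. Fu and Wibisono \cite{FW} used random restart times and obtained the exponent $\sqrt{\mu/5}\approx0.45\sqrt\mu$ in expectation. X. Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono \cite{WSF} restarted from a time average of the trajectory and obtained a deterministic exponent of about $0.1\sqrt\mu$. In all these results the restart times are chosen using $\mu$. For the mean dissipation rule, \cite{WSF} quotes the rate in \eqref{eq:old}, and we know of no better one.

In this paper we leave the method of \cite{SC} unchanged and we determine its worst-case asymptotic exponent. We prove that, for every $f\in\Stwo$ and every $x_0\neq x^*$,
\begin{equation}\label{eq:new}
\limsup_{t\to\infty}\frac1t\ln\big(f(\tilde x(t))-f^*\big)\le-\gamma\sqrt\mu,
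\qquad \gamma:=\frac{4\ln2}{\pi}=0.8825\ldots,
\end{equation}
and that $\gamma$ cannot be increased when $\kappa\ge9$. Thus the method finds an accelerated rate by itself, with a larger exponent than those proved in \cite{FW} and \cite{WSF} for known $\mu$. Unlike those results, \eqref{eq:new} is not uniform in $f$, and we show that for this method it cannot be. We also prove, on the larger class $\Sone$, the uniform estimates
\[
f(\tilde x(t))-f^*\le\Big(1+\frac\mu L\Big)^{1-\sqrt L\,t}\Delta_0,
\qquad
\int_0^\infty|\dot{\tilde x}|\,dt\le2\sqrt{\frac{2\Delta_0}{\mu}}.
\]
They improve the exponent and the length in \eqref{eq:old} by the factors $32\kappa^{3/2}$ and $64\kappa^2$, respectively.

In Section~\ref{sec:quad} we consider quadratic functions and we describe the two mechanisms behind \eqref{eq:new}. Each restart at least halves $|\nabla f|^2$, so that frequent restarts give fast convergence. On the other hand, a long evolution contracts a norm that gives most of its weight to the low frequencies. The two effects balance at the restart time $\pi/(4\sqrt\mu)$.

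In Section~\ref{sec:gen} we estimate the restart time for general functions and we prove the main result, Theorem~\ref{thm:main}. We then study the constant in front of the accelerated rate, and we extend the finiteness of the length to convex functions. In Section~\ref{sec:disc} we show that, on quadratic functions, the acceleration survives discretization.

Three ingredients come from earlier work. The second-order condition at the restart instant was already used in \cite[Lemma~3.6]{SC}. The differential inequality for the squared distance in Section~\ref{sec:gen} is, in the convex case, \cite[Lemma~2]{WSF}. The kernel in Lemma~\ref{lem:id} is a variant of the extremal function in Logan's problem for band-limited functions \cite{Lo}.

\section{Quadratic functions}\label{sec:quad}

We first recall the method and some of its elementary properties from \cite{SC}. Let $f\in C^{1,1}_L$ be bounded from below, let $\nabla f(x_0)\ne0$, and let $x$ solve \eqref{eq:ode}. Conservation of energy gives $E_K(t)=f(x_0)-f(x(t))$. The restart time is
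\[
t_a=\inf\{t>0:\ D(t)<0\},\qquad D(t):=t\dot E_K(t)-E_K(t)=t^2\frac{d}{dt}\frac{E_K(t)}{t}.
\]
Since $D(t)=\frac12|\nabla f(x_0)|^2t^2+o(t^2)$ and $E_K$ is bounded, we have $0<t_a<\infty$ and
\begin{equation}\label{eq:mono}
0<E_K(s)\le\frac st\,E_K(t)\quad\text{for }0<s\le t\le t_a,
\qquad t_a\dot E_K(t_a)=E_K(t_a).
\end{equation}
In particular $\nabla f(x(t_a))\neq0$, and
\begin{equation}\label{eq:arc}
\int_0^{t_a}|\dot x|\,dt\le\frac23\,t_a\sqrt{2E_K(t_a)}.
\end{equation}
If $f$ is of class $C^2$, then $\dot D=t\ddot E_K$. As $D\ge0$ on $[0,t_a]$ and $D(t_a)=0$, we get
\begin{equation}\label{eq:second}
\ddot E_K(t_a)\le0,\qquad\text{where }\ \ddot E_K=|\nabla f(x)|^2-\dot x^T\nabla^2f(x)\,\dot x.
\end{equation}

The curve $\tilde x$ is obtained by following \eqref{eq:ode} up to $t_a$, starting again at rest from $x(t_a)$, and so on. We denote by $0=t_0<t_1<\dots$ the restart instants, and we set
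\[
x_k=\tilde x(t_k),\qquad \tau_k=t_{k+1}-t_k,\qquad \Delta_k=f(x_k)-f^*.
\]
The motion on $[t_k,t_{k+1}]$ is called a \emph{cycle}. Multiplying $f$ by $c>0$ changes $\tilde x(t)$ into $\tilde x(\sqrt c\,t)$, and we use this to normalize constants.

For a continuous function $E$ on $[0,\tau]$ we define
\[
J_\tau[E]=E(\tau)-\frac\pi\tau\int_0^\tau\sin\Big(\frac{\pi s}\tau\Big)E(s)\,ds.
\]
Since $\pi\int_0^1u\sin(\pi u)\,du=1$, inequality \eqref{eq:mono} implies
\begin{equation}\label{eq:J}
J_\tau[E_K]\ge0\qquad\text{for }0<\tau\le t_a.
\end{equation}

Let now $A$ be a symmetric positive definite matrix with eigenvalues $\omega_i^2$, where $\omega_i>0$. Let $a_i$ be the coordinates of $x_0$ in an orthonormal eigenbasis, and set $e_i=\frac12\omega_i^2a_i^2$. For the potential $\frac12x^TAx$, the solution of \eqref{eq:ode} and its kinetic energy are
\begin{equation}\label{eq:y}
y(t)=\cos(t\sqrt A)\,x_0,\qquad E_A(t)=\sum_ie_i\sin^2(\omega_it).
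\end{equation}

\begin{lemma}\label{lem:id}
For every $\tau>0$ we have
\begin{gather}
2|Ay(\tau)|^2=|Ax_0|^2+\ddot E_A(\tau),\label{eq:id1}\\
J_\tau[E_A]=\sum_ie_i\,\chi(\omega_i\tau),\qquad
\chi(\xi):=\frac{4\xi^2\cos^2\xi}{\pi^2-4\xi^2},\quad\chi(\pi/2):=0.\label{eq:id2}
\end{gather}
\end{lemma}

\begin{proof}
We have $|Ay(\tau)|^2=\sum_i2\omega_i^2e_i\cos^2(\omega_i\tau)$ and $\ddot E_A(\tau)=\sum_i2\omega_i^2e_i\cos(2\omega_i\tau)$, whence \eqref{eq:id1}. Identity \eqref{eq:id2} follows from
\[
\pi\int_0^1\sin(\pi u)\sin^2(\xi u)\,du=1-\frac{\pi^2\cos^2\xi}{\pi^2-4\xi^2}.\qedhere
\]
\end{proof}

These identities already yield an accelerated rate that does not depend on the dimension.

\begin{proposition}\label{prop:quad}
Let $f(x)=\frac12x^TAx$, with $\mu\,\mathrm{Id}\le A\le L\,\mathrm{Id}$. Then, for every $k$,
\[
\tau_k\le\frac{\pi}{2\sqrt\mu},\qquad|\nabla f(x_{k+1})|^2\le\frac12|\nabla f(x_k)|^2.
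\]
Consequently $f(\tilde x(t))\le\kappa\,2^{-\lfloor2\sqrt\mu\,t/\pi\rfloor}f(x_0)$ for every $t\ge0$.
\end{proposition}

\begin{proof}
Suppose that $t_a>\pi/(2\sqrt\mu)$. We can choose $\tau$ strictly between these two numbers with $\cos(\omega_i\tau)\neq0$ for every $i$. Then $J_\tau[E_A]<0$ by \eqref{eq:id2}, against \eqref{eq:J}. The estimate on the gradient follows from \eqref{eq:id1} and \eqref{eq:second}. For the last claim we use the standard inequalities
\begin{equation}\label{eq:PL}
2\mu(f(x)-f^*)\le|\nabla f(x)|^2\le2L(f(x)-f^*),
\end{equation}
which hold for every $f\in\Sone$ (see \cite[Section~2.1]{N18}).
\end{proof}

The exponent in Proposition~\ref{prop:quad} is $\frac12\gamma\sqrt\mu$. To double it we need a better estimate for long cycles. For an integer $p\ge1$ we set
\[
\Psi_p(x)=\tfrac12x^TA^{1-p}x.
\]
The next lemma is stated for arbitrary $\tau$, because we will apply it with the restart time of a non-quadratic function.

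\begin{lemma}\label{lem:low}
Let $A\ge\mathrm{Id}$. For every $\tau>0$ and $p\geq1$,
\[
\Psi_p(y(\tau))\le\bigg(\frac12e^{\pi/2-2\tau}+\Big(\frac{2\pi}7\Big)^{2p}\bigg)\Psi_p(x_0)+\max\{0,-J_\tau[E_A]\}.
\]
\end{lemma}

\begin{proof}
Set $\xi_i=\omega_i\tau\ge\tau$. Then $\Psi_p(x_0)=\sum_i\omega_i^{-2p}e_i$ and $\Psi_p(y(\tau))=\sum_i\omega_i^{-2p}e_i\cos^2\xi_i$. We claim that
\[
\cos^2\xi\le\tfrac12e^{\pi/2-2\xi}\qquad\text{for }0\le\xi\le7/4.
\]
On $[0,\pi/2)$ this says that the concave function $\ln\cos^2\xi$ lies below its tangent at $\pi/4$. On $[\pi/2,7/4]$ the left-hand side is at most $(7/4-\pi/2)^2<0.04$, while the right-hand side exceeds $\frac12e^{-2}>0.06$. Hence the indices with $\xi_i\le7/4$ contribute at most $\frac12e^{\pi/2-2\tau}\Psi_p(x_0)$.

For $\xi>\pi/2$ we have $\chi(\xi)\le-\cos^2\xi$. For $0\le\xi<\pi/2$, the inequality $\cos\xi\le\pi/2-\xi$ gives $\chi(\xi)\le\xi^2/(\pi/2+\xi)\le1$. Therefore \eqref{eq:id2} implies
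\[
\sum_{\xi_i>7/4}e_i\cos^2\xi_i\le\sum_{\xi_i<\pi/2}e_i+\max\{0,-J_\tau[E_A]\}.
\]
We multiply this inequality by $w=\min\{1,(4\tau/7)^{2p}\}$. In the sum on the left $\omega_i^{-2p}\le w$, and in the sum on the right $w\le(2\pi/7)^{2p}\omega_i^{-2p}$. This bounds the contribution of the remaining indices as required.
\end{proof}

The following example shows that no exponent larger than $\gamma\sqrt\mu$ is possible.

\begin{example}\label{ex:sharp}
Let $f(x)=\frac12x^TAx$, with $A=\operatorname{diag}(1,\omega^2)$ and $2<\omega<3$. Set
\[
\tau=\frac{\pi}{1+\omega}\in\Big(\frac\pi4,\frac\pi3\Big),\qquad d(s)=s\sin2s-\sin^2s,\qquad\rho=-\frac{d(\tau)}{d(\pi-\tau)}>0.
\]
We choose $x_0$ so that $e_1=1$ and $e_2=\rho$, and we claim that $t_a=\tau$ if $\omega$ is close to $3$. We have $D(t)=d(t)+\rho\,d(\omega t)$, and $D(\tau)=0$ because $\omega\tau=\pi-\tau$. Moreover
\[
\dot D(t)=2tG(t),\qquad G(t)=\cos2t+\rho\omega^2\cos2\omega t.
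\]
As $\omega\uparrow3$, the number $\rho\omega^2$ tends to $9(\pi-2)/(3\pi+2)>0.89$, so we may assume that $\rho\omega^2>\pi/6$. The function $G$ is positive at $0$ and strictly decreasing on $[0,\pi/(2\omega)]$. For $t\in[\pi/(2\omega),\tau]$ set $\alpha=3\pi/2-2\omega t\in(0,\pi/2]$. Then
\[
\cos2\omega t=-\sin\alpha\le-\frac{2\alpha}\pi,\qquad
\cos2t\le\max\Big\{\frac\pi2-2t,0\Big\}\le\frac\alpha3,
\]
and thus $G(t)<0$. It follows that $D$ first increases and then decreases on $[0,\tau]$. Hence $D>0$ on $(0,\tau)$ and $\dot D(\tau)<0$, which proves the claim.

Since $\cos\omega\tau=-\cos\tau$, the cycle multiplies both $e_1$ and $e_2$ by $\cos^2\tau$. All the cycles therefore have duration $\tau$, and
\[
\lim_{t\to\infty}\frac1t\ln f(\tilde x(t))=\frac{\ln\cos^2\tau}{\tau}.
\]
As $\omega\uparrow3$ we have $\tau\downarrow\pi/4$, and the right-hand side tends to $-\gamma$.
\end{example}

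\section{Convergence of the mean dissipation restart}\label{sec:gen}

We now turn to general functions. We begin with the duration of a cycle and the decrease that it produces. Let $\vartheta\approx1.17$ be the solution of $\tan\vartheta=2\vartheta$ in $(0,\pi/2)$.

\begin{proposition}\label{prop:time}
Let $f\in\Sone$, let $x_0\ne x^*$, and let $x$ solve \eqref{eq:ode}. Then
\begin{equation}\label{eq:time}
\frac{\vartheta}{\sqrt L}\le t_a\le\mathcal T:=\frac{3(\pi-2)}{2\sqrt\mu}<\sqrt{\frac3\mu},
\end{equation}
and
\begin{equation}\label{eq:decr}
f(x(t))-f^*\le\frac{\Delta_0}{1+\mu t^2}\qquad\text{for }0\le t\le t_a.
\end{equation}
\end{proposition}

The proof relies on two lemmas. The first one does not require convexity.

\begin{lemma}\label{lem:sturm}
If $f\in C^{1,1}_L$ is bounded from below and $\nabla f(x_0)\ne0$, then $t_a\ge\vartheta/\sqrt L$.
\end{lemma}

\begin{proof}
We may assume that $L=1$ and $t_a<\pi/2$. Let $v=\dot x$ and $u=|v|$, so that $u>0$ on $(0,t_a]$. The function $\dot v=-\nabla f(x)$ is Lipschitz, with $|\ddot v|\le u$ almost everywhere, and $|\dot u|\le|\dot v|$. Hence
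\[
u\ddot u=|\dot v|^2-\dot u^2+v\cdot\ddot v\ge-u^2\qquad\text{a.e. on }(0,t_a].
\]
The locally Lipschitz function $\dot u\sin t-u\cos t$ has derivative $(\ddot u+u)\sin t\ge0$ and tends to $0$ as $t\downarrow0$. It is thus non-negative at $t_a$. By \eqref{eq:mono} we have $\dot u(t_a)=u(t_a)/(2t_a)$, so $\tan t_a\ge2t_a$, that is, $t_a\ge\vartheta$.
\end{proof}

\begin{lemma}\label{lem:virial}
In the setting of Proposition~\ref{prop:time}, let $\mu=1$. For $0<t\le\min\{t_a,\pi/2\}$,
\begin{equation}\label{eq:virial}
\Delta_0\le\Big(\cot^2t+3-\frac{3\tan(t/2)}t\Big)E_K(t).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $x^*=0$ and $f^*=0$, and set $q=\frac12|x|^2$. Strong convexity gives $\nabla f(x)\cdot x\ge f(x)+q$. Since $\ddot q=2E_K-\nabla f(x)\cdot x$, we deduce from \eqref{eq:mono} that
\[
\ddot q(s)+q(s)\le3E_K(s)-\Delta_0\le\frac{3s}tE_K(t)-\Delta_0\qquad\text{for }0\le s\le t.
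\]
We multiply by $\cos s\ge0$, integrate over $[0,t]$, and divide by $\sin t$. This yields
\[
\dot q(t)\cot t+q(t)\le\Big(3-\frac{3\tan(t/2)}t\Big)E_K(t)-\Delta_0.
\]
The left-hand side equals $\frac12|x(t)+\dot x(t)\cot t|^2-E_K(t)\cot^2t$, and \eqref{eq:virial} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The lower bound in \eqref{eq:time} is Lemma~\ref{lem:sturm}. Let $\mu=1$. On $(0,\pi/2]$ we have $0\le\cot t\le1/t-t/3$ and $\tan(t/2)\ge t/2+t^3/24$. The factor in \eqref{eq:virial} is then at most
\[
\frac1{t^2}-\frac23+\frac{t^2}9+\frac32-\frac{t^2}8\le1+\frac1{t^2}.
\]
This proves \eqref{eq:decr} for $t\le\pi/2$. If $\pi/2\le t\le t_a$, then \eqref{eq:mono} and \eqref{eq:virial} give
\[
\Delta_0\ge E_K(t)\ge\frac{2t}\pi E_K\Big(\frac\pi2\Big)\ge\frac{2t}{\pi}\,\frac{\Delta_0}{3-6/\pi}=\frac t{\mathcal T}\Delta_0.
\]
Since $\mathcal T>\pi/2$, we conclude that $t_a\le\mathcal T$ in every case. Moreover $t/\mathcal T\ge t/2\ge t^2/(1+t^2)$, so \eqref{eq:decr} holds in this range too.
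\end{proof}

For $f(x)=\frac c2|x|^2$ we have $t_a=\vartheta/\sqrt c$. Hence the lower bound in \eqref{eq:time} is attained, and the upper bound is optimal within a factor $3/2$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f\in\Sone$, let $x_0\neq x^*$, and let $\tilde x$ be the curve produced by the mean dissipation restart. Then, for every $t\ge0$,
\begin{equation}\label{eq:unif}
f(\tilde x(t))-f^*\le\Big(1+\frac\mu L\Big)^{1-\sqrt L\,t}\Delta_0,
\end{equation}
and
\begin{equation}\label{eq:length}
\int_0^\infty|\dot{\tilde x}(t)|\,dt\le2\sqrt{\frac{2\Delta_0}\mu}.
\end{equation}
Assume further that $f\in\Stwo$. Let $\lambda\ge\mu$ be the smallest eigenvalue of $\nabla^2f(x^*)$, and let $\gamma=4\ln2/\pi$. For every $\varepsilon\in(0,\gamma)$ there exists $C=C(\varepsilon,f,x_0)$ such that
\begin{equation}\label{eq:main}
f(\tilde x(t))-f^*\le C\,e^{-(\gamma-\varepsilon)\sqrt\lambda\,t}\Delta_0\qquad\text{for every }t\ge0.
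\end{equation}
If $f$ is quadratic, $C$ depends only on $\varepsilon$ and $\kappa$. If $n\ge2$ and $L\ge9\mu$, then $\gamma$ cannot be replaced by a larger number, even for quadratic functions with $\lambda=\mu$.
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{eq:unif}.} The function $s\mapsto\ln(1+s^2)/s$ is increasing on $(0,\sqrt3]$. Indeed, its derivative has the sign of $2u/(1+u)-\ln(1+u)$, with $u=s^2$. This expression vanishes at $0$, increases on $[0,1]$, decreases afterwards, and is positive at $u=3$. By Proposition~\ref{prop:time}, an initial portion of a cycle of duration $s\ge1/\sqrt L$ therefore multiplies $f-f^*$ by at most
\[
(1+\mu s^2)^{-1}\le(1+\mu/L)^{-\sqrt L\,s}.
\]
This applies to all the complete cycles in $[0,t]$. It also applies to the last, incomplete one, unless its duration is less than $1/\sqrt L$. In that case we only use that $f$ does not increase, and \eqref{eq:unif} follows.

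\smallskip
\emph{Proof of \eqref{eq:length}.} Set $E_k=\Delta_k-\Delta_{k+1}$. From \eqref{eq:decr} and $\mu\tau_k^2\le3$ we get
\begin{equation}\label{eq:tauE}
\mu\tau_k^2\Delta_{k+1}\le E_k,\qquad\mu\tau_k^2\Delta_k\le4E_k.
\end{equation}
Thus $\sqrt\mu\,\tau_k(\sqrt{\Delta_k}+\sqrt{\Delta_{k+1}})\le3\sqrt{E_k}$, or equivalently
$\sqrt\mu\,\tau_k\sqrt{E_k}\le3(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$.
By \eqref{eq:arc}, the length of the cycle is at most $2\sqrt{2/\mu}\,(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$. We conclude by summing over $k$.

\smallskip
\emph{Proof of \eqref{eq:main}.} We normalize $x^*=0$, $f^*=0$ and $\lambda=1$, and we set $A=\nabla^2f(0)$. Then $1/\kappa\le\mu\le1\le L\le\kappa$, and $\tau_k\le2\sqrt\kappa$ by \eqref{eq:time}. Let $\delta\in(0,1)$, to be chosen below. By \eqref{eq:unif} and the continuity of the Hessian, there exists $k_0$ such that $\|\nabla^2f-A\|\le\delta$ on the set $\{f\le f(x_{k_0})\}$. This set is convex and contains $0$, so $|\nabla f(x)-Ax|\le\delta|x|$ on it.

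Fix $k\ge k_0$ and write $\tau=\tau_k$. Let $x$ be the solution of \eqref{eq:ode} starting from $x_k$, and let $y$ and $E_A$ be given by \eqref{eq:y} with the same starting point. In what follows, the constants implied by $O(\cdot)$ depend only on $\kappa$. By conservation of energy, $x$ remains in the above sublevel set, and $x,\dot x,y,\dot y$ are $O(|x_k|)$. The difference $w=x-y$ has zero initial data and satisfies
\[
\ddot w+Aw=Ax-\nabla f(x)=O(\delta|x_k|).
\]
Duhamel's formula gives $|w|+|\dot w|=O(\delta|x_k|)$ on $[0,\tau]$. Using the expression of $\ddot E_K$ in \eqref{eq:second}, we deduce that
\[
|E_K-E_A|+|\ddot E_K-\ddot E_A|=O(\delta|x_k|^2)\qquad\text{on }[0,\tau].
\]
By \eqref{eq:second} and \eqref{eq:J}, both $\ddot E_A(\tau)$ and $-J_\tau[E_A]$ are then at most $O(\delta|x_k|^2)$. We also have $x_{k+1}=y(\tau)+O(\delta|x_k|)$ and $\|A^{1-p}\|\le1$. Hence \eqref{eq:id1} and Lemma~\ref{lem:low} yield
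\begin{align*}
|Ax_{k+1}|^2&\le\tfrac12|Ax_k|^2+O(\delta|x_k|^2),\\
\Psi_p(x_{k+1})&\le\big(\tfrac12e^{\pi/2-2\tau}+(2\pi/7)^{2p}\big)\Psi_p(x_k)+O(\delta|x_k|^2).
\end{align*}

Set $b=\ln2-\pi\varepsilon/4\in(0,\ln2)$. We observe that
\[
\frac{2\pi}7<1,\qquad e^{-2\tau}\ge e^{-4\sqrt\kappa},\qquad|x|^2\le|Ax|^2,\qquad|x|^2\le2\kappa^{p-1}\Psi_p(x).
\]
We can therefore choose first $p$ large and then $\delta$ small, both depending only on $\varepsilon$ and $\kappa$, so that for all $k\ge k_0$
\[
|Ax_{k+1}|^2\le e^{-b}|Ax_k|^2,\qquad\Psi_p(x_{k+1})\le e^{-b+\pi/2-2\tau_k}\Psi_p(x_k).
\]
Let $\beta=2b/\pi\in(0,1)$, and consider the Lyapunov function
\[
\Phi(x)=|Ax|^{2(1-\beta)}\Psi_p(x)^\beta.
\]
Since $\beta\pi/2=b$ and $2\beta=\gamma-\varepsilon$, we obtain
\[
\Phi(x_{k+1})\le e^{-(\gamma-\varepsilon)\tau_k}\Phi(x_k)\qquad\text{for }k\ge k_0.
\]
The ratio $\Phi/f$ lies between two positive constants that depend only on $\varepsilon$ and $\kappa$. Moreover, $f(\tilde x(t))$ is non-increasing and $\tau_k\le2\sqrt\kappa$. This proves \eqref{eq:main} with $C=C'(\varepsilon,\kappa)\,e^{\gamma t_{k_0}}$. If $f$ is quadratic we can take $k_0=0$.

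\smallskip
\emph{Optimality.} It suffices to multiply the function of Example~\ref{ex:sharp} by $\mu$. If $n>2$, we add coordinates with eigenvalue $\mu$ and zero initial datum.
\end{proof}

\begin{remark}
For $f(x)=\frac\mu2|x|^2$ the length of $\tilde x$ equals $\sqrt{2\Delta_0/\mu}$, so \eqref{eq:length} is optimal within a factor $2$. The exponent in \eqref{eq:unif} is of order $\mu/\sqrt L$. The same order is obtained in \cite[Theorem~1]{FW} with the fixed restart period $1/\sqrt L$, which requires the knowledge of $L$.
\end{remark}

\subsection{The constant in the accelerated estimate}

When the Hessian is Lipschitz-continuous, we can give a fully explicit accelerated estimate for every starting point, at the price of a smaller numerical factor in the exponent.

\begin{proposition}\label{prop:lip}
Let $f\in\Stwo$, and let $\nabla^2f$ be $M$-Lipschitz in the operator norm. Then, with $\mathcal T$ as in \eqref{eq:time}, for every $t\ge0$
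\[
f(\tilde x(t))-f^*\le\kappa\,\exp\bigg(12\Big(\frac{M^2\Delta_0}{\mu^3}\Big)^{1/4}\bigg)\,2^{-\lfloor t/\mathcal T\rfloor}\Delta_0.
\]
\end{proposition}

\begin{proof}
Set $g_k=|\nabla f(x_k)|$, $E_k=\Delta_k-\Delta_{k+1}$ and $V_k=\sqrt{2E_k}$. Along the cycle starting from $x_k$, let
\[
H(t)=\nabla^2f(x(t)),\qquad Q=|\nabla f(x)|^2+\dot x^TH\dot x.
\]
The function $Q$ is Lipschitz, and $\dot Q=\dot x^T\dot H\dot x\le M|\dot x|^3$ almost everywhere. We have $Q(0)=g_k^2$, and $Q(\tau_k)\ge2g_{k+1}^2$ by \eqref{eq:second}. Since $|\dot x(t)|\le V_k\sqrt{t/\tau_k}$, it follows that
\[
2g_{k+1}^2\le g_k^2+\tfrac25M\tau_kV_k^3.
\]
Convexity and \eqref{eq:arc} give $\frac12V_k^2\le g_k|x_{k+1}-x_k|\le\frac23g_k\tau_kV_k$, that is, $V_k\le\frac43\tau_kg_k$. Hence
\[
2g_{k+1}^2\le(1+r_k)g_k^2,\qquad r_k:=\frac{32}{45}M\tau_k^3V_k\le\frac{9ME_k^2}{(\mu\Delta_k)^{3/2}},
\]
where the last inequality comes from \eqref{eq:tauE}. Now $1+r\le e^{\sqrt r}$ for $r\ge0$, and
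\[
\sum_k\sqrt{r_k}\le\frac{3\sqrt M}{\mu^{3/4}}\sum_k\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{3/4}}
\le\frac{3\sqrt M}{\mu^{3/4}}\int_0^{\Delta_0}\frac{ds}{s^{3/4}}=12\Big(\frac{M^2\Delta_0}{\mu^3}\Big)^{1/4}.
\]
We conclude by \eqref{eq:PL}, since $[0,t]$ contains at least $\lfloor t/\mathcal T\rfloor$ complete cycles.
\end{proof}

Some dependence of the constant on $f$, beyond $\mu$ and $L$, is unavoidable.

\begin{proposition}\label{prop:counter}
There exists $\kappa_0$ with the following property. If $L/\mu\ge\kappa_0$, then for every $T>0$ there are a dimension $n$, a function $f\in\Stwo$ on $\R^n$, a point $x_0\ne x^*$ and an instant $t\ge T$ such that
\[
f(\tilde x(t))-f^*\ge\exp\big(-160\,\kappa^{-1/6}\sqrt\mu\,t\big)\,\Delta_0.
\]
\end{proposition}

The construction is given in Appendix~\ref{app}. As a consequence, suppose that $\kappa\ge\kappa_0$ and that $f(\tilde x(t))-f^*\le Ce^{-\rho t}\Delta_0$ holds on $\Stwo$ in every dimension, with $C$ and $\rho$ depending only on $\mu$ and $L$. Then $\rho\le160\kappa^{-1/6}\sqrt\mu$.

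\subsection{Non-strongly convex functions}

The trajectory has finite length even without strong convexity. We use the rectifiability theorem for self-contracted curves of \cite{DDDL}, in the following form. If a bounded sequence in $\R^n$ satisfies $|x_j-x_m|\le|x_i-x_m|$ whenever $i\le j\le m$, then $\sum_k|x_{k+1}-x_k|\le C_n\operatorname{diam}\{x_k:k\geq0\}$, where $C_n$ depends only on $n$.

\begin{proposition}
Let $f\in C^{1,1}_L$ be convex, let $x^*$ be a minimizer, and let $\nabla f(x_0)\neq0$. Then
\[
\Delta_k\le\frac{\sqrt L\,|x_0-x^*|^2}{t_k}\quad\text{for }k\ge1,\qquad
\int_0^\infty|\dot{\tilde x}|\,dt\le2\sqrt6\,C_n|x_0-x^*|.
\]
\end{proposition}

\begin{proof}
Consider the cycle starting from $x_k$. For $z\in\R^n$ and $q=\frac12|x-z|^2$, convexity gives $\ddot q\le3E_K-(f(x_k)-f(z))$. Integrating twice and using \eqref{eq:mono}, we get
\begin{equation}\label{eq:prox}
t^2\big(f(x(t))-f(z)\big)\le|x_k-z|^2-|x(t)-z|^2\qquad\text{for }0\le t\le\tau_k.
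\end{equation}
The choice $t=\tau_k$, $z=x^*$ shows that $|x_k-x^*|\le|x_0-x^*|$ and that $\sum_j\tau_j^2\Delta_{j+1}\le|x_0-x^*|^2$. The first claim follows, because $\tau_j\ge1/\sqrt L$ by Lemma~\ref{lem:sturm}.

The choice $t=\tau_k$, $z=x_m$ with $m>k$ shows that the theorem quoted above applies to $(x_k)$. Finally, the choice $t=\frac23\tau_k$, $z=x_{k+1}$, together with \eqref{eq:mono}, gives $\frac4{27}\tau_k^2E_K(\tau_k)\le|x_{k+1}-x_k|^2$. By \eqref{eq:arc}, the length of the cycle is at most $\sqrt6\,|x_{k+1}-x_k|$, and the second claim follows.
\end{proof}

\section{Discrete version of the method}\label{sec:disc}

A rate in continuous time does not by itself bound the number of gradient evaluations. We therefore consider the algorithm called RCM-mmd-r in \cite{SC}. Given a restart point $x_k$ and a step $h>0$, it runs the Symplectic Euler scheme
\[
v_{j+1}=v_j-h\nabla f(y_j),\qquad y_{j+1}=y_j+hv_{j+1},\qquad y_0=x_k,\quad v_0=0,
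\]
up to the first index $m\ge1$ such that $|v_{m+1}|^2/(m+1)<|v_m|^2/m$. It then sets $x_{k+1}=y_m$. The gradient at $y_m$ is reused in the next cycle, so a cycle costs $m$ gradient evaluations. Proposition~\ref{prop:quad} has the following counterpart.

\begin{theorem}\label{thm:disc}
Let $f\in\Stwo$ be quadratic, let $x_0\ne x^*$, and let $0<h\le1/(2\sqrt L)$. Then every cycle satisfies
\[
m\le\frac{2.1}{h\sqrt\mu},\qquad|\nabla f(x_{k+1})|\le0.9\,|\nabla f(x_k)|.
\]
In particular, for $h=1/(2\sqrt L)$ and $0<\varepsilon\le1/2$, the norm of the gradient is reduced by the factor $\varepsilon$ within $O(\sqrt\kappa\ln(1/\varepsilon))$ gradient evaluations, with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $f(x)=\frac12x^TAx$. We use the notation of Section~\ref{sec:quad} for the starting point $x_k$, which we may assume to be non-zero. Define $\theta_i\in(0,\pi/2)$ by $\sin(\theta_i/2)=h\omega_i/2\le1/4$, and set $\hat e_i=e_i/\cos^2(\theta_i/2)$. Solving the recurrence, we find that the coordinates of $y_j$ and the kinetic energy are
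\begin{equation}\label{eq:modes}
a_i\big(\cos j\theta_i-\tan(\theta_i/2)\sin j\theta_i\big),\qquad K_j:=\tfrac12|v_j|^2=\sum_i\hat e_i\sin^2j\theta_i.
\end{equation}

Suppose that $K_j/j$ is non-decreasing for $1\le j\le N$. Then $K_j\le\frac jN\sum_i\hat e_i$ for these indices. We sum over $j\le l:=\lfloor N/2\rfloor$ and use
\[
\sum_{j=1}^l\sin^2j\theta=\frac{2l+1}4-\frac{\sin(2l+1)\theta}{4\sin\theta}.
\]
We obtain
\[
\frac1{\min_i\sin\theta_i}\ge2l+1-\frac{2l(l+1)}N\ge\frac N2.
\]
Since $\sin\theta_i=h\omega_i\cos(\theta_i/2)\ge\frac{\sqrt{15}}4h\sqrt\mu$, the index $m$ exists, and $m\le8/(\sqrt{15}\,h\sqrt\mu)$. This proves the first estimate.

By the definition of $m$, we have $K_{m-1}\le\frac{m-1}mK_m$ and $K_{m+1}<\frac{m+1}mK_m$. Thus
\[
0>K_{m+1}-2K_m+K_{m-1}=2h^2\sum_i\omega_i^2e_i\cos2m\theta_i.
\]
Equivalently, the ratio $c=\sum_i\omega_i^2e_i\cos^2m\theta_i\big/\sum_i\omega_i^2e_i$ is less than $1/2$. We have $\tan(\theta_i/2)\le1/\sqrt{15}$, so \eqref{eq:modes} and the triangle inequality give
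\[
\frac{|Ay_m|}{|Ay_0|}\le\sqrt c+\sqrt{\frac{1-c}{15}}\le\frac1{\sqrt2}\Big(1+\frac1{\sqrt{15}}\Big)<0.9.\qedhere
\]
\end{proof}

\section{Conclusions}

The mean dissipation restart uses no information on the curvature of the objective. Nevertheless it is asymptotically accelerated on every function in $\Stwo$, and for $\kappa\ge9$ and $n\geq2$ its worst-case asymptotic exponent is exactly $\frac{4\ln2}\pi\sqrt\mu$. Its restart times and the length of its trajectory satisfy bounds of optimal order.

We leave two questions open. For estimates whose constants depend only on $\mu$ and $L$, we have shown that the best exponent lies between the orders $\kappa^{-1/2}\sqrt\mu$ and $\kappa^{-1/6}\sqrt\mu$, but we have not determined it. In discrete time, Theorem~\ref{thm:disc} covers neither non-quadratic functions nor the larger step $h=1/\sqrt L$ used in the experiments of \cite{SC}.

\appendix
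\section{Proof of Proposition~\ref{prop:counter}}\label{app}

We start from $\frac12|x|^2$. Whenever a cycle lasts too long, we place a stiff wall in a new direction, and the collision forces a restart. We normalize $\mu=1$ and $L=\kappa$, and we set
\[
\sigma=20\kappa^{-1/6},\qquad h=\frac1{20\sqrt\kappa},\qquad\text{so that}\quad\kappa h^2=\frac1{400},\quad\kappa h\sigma^3=400.
\]
We choose $\kappa_0$ so that $\sigma\le1/10$. Then $h\le\sigma/4$, $\kappa h\sigma\ge16$ and $2/\kappa\le\sigma^2/100$.

\smallskip
\emph{Step 1: the walls.} For $b>0$, let $W_b$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $W_b''(s)=(\kappa-1)\min\{2\kappa s/b,1\}$ for $s\ge0$. Set $\phi_b(u)=\frac12u^2+W_b(b-u)$. Then $1\le\phi_b''\le\kappa$, and
\begin{equation}\label{eq:wall}
b-\kappa s\le\phi_b'(b-s)\le2b-\kappa s\qquad\text{for }s\ge0.
\end{equation}
In particular, the minimizer $u_b$ of $\phi_b$ lies in $[b-2b/\kappa,b-b/\kappa]$. Consider the interval
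\[
I_b=\{u:\ \phi_b(u)\le b^2/2+\sigma^2b^2/20\},
\]
which contains $u_b$ and on which $u\le b(1+\sigma^2/20)$. If $u\le b-b/(2\kappa)$, then $\phi_b'(u)=\kappa(u-u_b)$. At the other points of $I_b$ we have $\phi_b'(u)\ge b/2$ and $0\le u-u_b\le(\sigma^2/20+2/\kappa)b\le\sigma^2b/16$. In both cases $|\phi_b'(u)|\ge8\sigma^{-2}|u-u_b|$, and so
\begin{equation}\label{eq:growth}
\frac12(u-u_b)^2\le\frac{\sigma^2}8\big(\phi_b(u)-\phi_b(u_b)\big)\qquad\text{for }u\in I_b.
\end{equation}

\smallskip
\emph{Step 2: the induction.} Fix $n\ge2T/\sigma+2$ and a unit vector $x_0\in\R^n$. At stage $k$ we will have orthonormal coordinates $x=(u_1,\dots,u_m,z)$, with $z\in\R^{n-m}$, and a function
\[
f(x)=\sum_{j=1}^m\phi_{b_j}(u_j)+\frac12|z|^2
\]
in $\mathscr S^{2,1}_{1,\kappa}$, whose restarted trajectory has the following properties:
\begin{itemize}
\item[(a)] $f(x_0)=1/2$, each of the first $k$ cycles lasts at most $2\sigma$, and $m\le2t_k/\sigma$;
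\item[(b)] at the point $x_k$ we have $u_j\in I_{b_j}$ for every $j$;
\item[(c)] the $z$-component $z_k$ of $x_k$ satisfies $|z_k|^2\ge e^{-8\sigma t_k}$.
\end{itemize}
For $k=0$ we take $m=0$. By Lemma~\ref{lem:sturm}, after finitely many stages we reach $t_k\ge T$. At that point we stop, and the proposition follows from
\[
f(x_k)-f^*\ge\tfrac12|z_k|^2\ge\tfrac12e^{-8\sigma t_k}\ge e^{-8\sigma t_k}\Delta_0.
\]

Suppose then that $t_k<T$, and consider the cycle starting from $x_k$, with time measured from its beginning. The coordinates are decoupled and each of them conserves its energy. Hence $u_j$ remains in $I_{b_j}$, and $z(t)=z_k\cos t$. If $\tau_k\le2\sigma$ we leave $f$ unchanged. Properties (a)--(c) then hold at stage $k+1$, because
\begin{equation}\label{eq:cos}
\cos^2\tau\ge e^{-2\tau^2}\ge e^{-4\sigma\tau}\qquad\text{for }0\le\tau\le2\sigma.
\end{equation}
From now on we assume that $\tau_k>2\sigma$.

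\smallskip
\emph{Step 3: an instant of low power.} Set
\[
q=\frac12\sum_j(u_j-u_{b_j})^2,\qquad S=\sum_j\big(\phi_{b_j}(u_j(0))-\phi_{b_j}(u_{b_j})\big),\qquad E=E_K(2\sigma).
\]
Convexity, conservation of energy and \eqref{eq:mono} give
\[
\ddot q(t)\le\frac32\sum_j\dot u_j(t)^2-S\le\frac{3t}{2\sigma}E-S\qquad\text{on }[0,2\sigma].
\]
Moreover $q(0)\le\sigma^2S/8$ by \eqref{eq:growth}. Thus $0\le q(\sigma)\le\sigma^2(S/8+E/4-S/2)$, that is, $S\le\frac23E$. On the other hand, $E\le S+\frac12|z_k|^2\sin^22\sigma$. Hence $E\le6\sigma^2|z_k|^2$, and by the mean value theorem there exists $t^*\in[\sigma,2\sigma]$ such that
\begin{equation}\label{eq:power}
\dot E_K(t^*)\le6\sigma|z_k|^2.
\end{equation}

\smallskip
\emph{Step 4: a new wall.} Since $n-m\ge2$, there is a unit vector $\nu$ in the $z$-space with $\nu\cdot z_k=a:=\sigma|z_k|$. We take $u=\nu\cdot x$ as a new coordinate, we set $b=a\cos(t^*-h)$, and we replace the term $\frac12u^2$ of $f$ by $\phi_b(u)$. During the first $k$ cycles $u$ was positive and non-increasing, so $u\ge a>b$ there. The function $f$ is therefore unchanged in a neighborhood of that part of the trajectory, and the first $k$ cycles are unaffected. The current cycle is unaffected up to the instant $t^*-h\in[\sigma/2,2\sigma]$. Afterwards only the motion of $u$ changes.

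Let $s=b-u$ along the new solution of \eqref{eq:ode}, so that $\ddot s=\phi_b'(b-s)$. At the instant $t^*-h$ we have $s=0$ and
\[
\dot s=V:=b\tan(t^*-h)\in[\sigma b/2,\,3\sigma b].
\]
On $[t^*-h,t^*]$, as long as $\dot s\ge0$, inequality \eqref{eq:wall} gives successively
\[
\dot s\le V+2bh\le2V,\qquad s\le2Vh,\qquad\dot s\ge V-2\kappa h^2V\ge V/2.
\]
These bounds therefore hold on the whole interval. At $t^*$ we get $\dot s\ge\sigma b/4$ and $s\ge h\sigma b/4$, and then
\[
\ddot s\le2b-\kappa h\sigma b/4\le-\kappa h\sigma b/8.
\]
Since $b^2\ge a^2/2$, the contribution of $u$ to $\dot E_K(t^*)$ is now
\[
\dot s\,\ddot s\le-\frac{\kappa h\sigma^2b^2}{32}\le-\frac{\kappa h\sigma^4}{64}|z_k|^2=-\frac{25}4\sigma|z_k|^2.
\]
Before the modification this contribution was non-negative. By \eqref{eq:power}, the new solution satisfies $\dot E_K(t^*)<0$, so that $D(t^*)<0$. The new restart time $\tau_k$ thus belongs to $[t^*-h,t^*]\subset[\sigma/2,2\sigma]$, and (a) holds at stage $k+1$.

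At the restart, \eqref{eq:wall} gives
\[
\phi_b(u)-\tfrac12b^2\le\tfrac12\kappa s^2\le2\kappa h^2V^2\le\tfrac{18}{400}\sigma^2b^2,
\]
so $u\in I_b$ and (b) holds. Finally, the new $z$-component has squared norm $(1-\sigma^2)|z_k|^2\cos^2\tau_k$. Since $1-\sigma^2\ge e^{-2\sigma^2}\ge e^{-4\sigma\tau_k}$, property (c) follows from \eqref{eq:cos}. This completes the induction. \qed

\end{document}
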